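# How well can a binary recurrent network hide a hub?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single unit that projects to a fraction $\rho$ of a binary network can keep the population activity random in the thermodynamic limit. We ask how far the remaining connections can cancel these fluctuations. For noisy units with bounded in-degree, whose synapses obey Dale's law and are bounded away from zero, we prove that the variance is at least of order $\rho^2/\log^6(1/\rho)$, whatever the wiring. For identical units with fixed in-degree and strictly monotone gain, we show that the smallest steady-state variance is $\rho^2/\log^{a+o(1)}(1/\rho)$ as $N\to\infty$ and then $\rho\to0$. The exponent is $a=0$ for excitatory coupling, $a=3$ for inhibitory coupling with an affine gain, and $a=6$ for inhibitory coupling with any other gain. The last value is reached by circuits that exploit the microscopic noise of the units.

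---

Mean-field theory (MFT) replaces the activity of a large network by a deterministic trajectory, which is justified when the noise of the units averages out. For binary units, the remaining fluctuations have mostly been computed by linear response and cumulant expansions [1]. Such calculations show that inhibitory feedback removes much of the variability caused by shared input [2]. Farkhooi and Stannat [3] considered an extreme form of shared input, a hub that projects to $\rho N$ of the $N$ units, and found that the mean-field limit becomes stochastic. Their first-order correction adds to the drift a term proportional to $\rho$ times the state of the hub, which gives a variance of order $\rho^2$.

That correction treats the rest of the network as unstructured. The rest, however, outnumbers the targets of the hub by a factor of order $1/\rho$, and it could be wired to counteract them. In this letter we determine how much it can cancel. The answer is a power of $\log(1/\rho)$, and the power depends only on the sign of the coupling and on whether the gain is affine.

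Consider a *model network* of units $n_i\in\{0,1\}$, with a binary connectivity matrix $\mathbf J$ that has zero diagonal and row sums at most $K$. At rate one, unit $i$ is redrawn and takes the value 1 with probability $f_i(\mathbf n)$. This probability depends only on the units $j$ with $J_{ij}=1$. Write $\partial_jg=g|_{n_j=1}-g|_{n_j=0}$. We assume that, for some $\kappa>0$ and signs $\varepsilon_j=\pm1$,

$$\kappa\le f_i\le1-\kappa,\qquad \varepsilon_j\,\partial_jf_i\ge\kappa\quad\text{whenever }J_{ij}=1. \tag{1}$$

Thus every unit is noisy, and its outgoing synapses share one sign (Dale's law). The population activity is $\bar n=N^{-1}\sum_in_i$. We measure the hubs by

$$\Delta=\frac1{N^2}\sum_jD_j^2,\qquad D_j=\sum_iJ_{ij}.$$

A single hub contributes $\rho^2$ to $\Delta$. When all in-degrees equal $K$, the column condition of Ref. [3] (eqn. 10 there) says that $\Delta-K^2/N\to0$.

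Our first result is a *universal limit* on cancellation.

**Theorem 1.** There is $c=c(K,\kappa)>0$ such that every network satisfying eqn. 1, with $\Delta>0$, obeys

$$\operatorname{Var}\bar n(t)\ \ge\ \frac{c\,\Delta}{\log^6(2+1/\Delta)}$$

for every initial distribution and every $t\ge1$. In particular, the bound holds in the steady state.

To see whether this limit is reached, take *identical units* as in Ref. [3]. All in-degrees equal $K$, and

$$f_i=\phi\Big(\sum_jJ_{ij}n_j\Big),\qquad \phi(k)=f\big(\bar JK^{-\gamma}k+K^{1-\gamma}\mu_0\big).$$

We allow any strictly monotone $\phi:\{0,\dots,K\}\to(0,1)$. The steady state $\pi$ is unique, and we optimize over the wiring:

$$V(\rho)=\liminf_{N\to\infty}\ \min\{\operatorname{Var}_\pi\bar n:\ \Delta\ge\rho^2\}.$$

**Theorem 2.** Fix $K$ and $\phi$, and put $L=\log(1/\rho)$. The following hold for small $\rho$, with constants depending only on $K$ and $\phi$.

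1. If $\phi$ is increasing, then $V(\rho)\asymp\rho^2$.
2. If $\phi$ is decreasing and affine, then $V(\rho)\asymp\rho^2/L^3$.
3. If $\phi$ is decreasing and not affine, then
$$c\,\frac{\rho^2}{L^6}\le V(\rho)\le c'\,\frac{\rho^2(\log L)^6}{L^6}.$$
4. Let $\phi$ be as in case 3, extended to a strictly decreasing map $\{-K,\dots,K\}\to(0,1)$. If $f_i=\phi(\sum_jJ_{ij}\sigma_jn_j)$ and the signs $\sigma_j=\pm1$ are also optimized, then $V(\rho)\asymp\rho^2/L^6$.

Each upper bound is attained by networks in which one unit has out-degree $(\rho+o(1))N$ and all other out-degrees are $O(\sqrt N)$.

Case 4 shows that Theorem 1 is sharp up to its constant. The error-function gain of Ref. [3], with $\bar J<0$ and $K\ge3$, belongs to case 3, because a line meets its graph at most three times.

The *origin of the exponents* can be seen as follows; complete proofs are in the Supplemental Material below. A flip of the hub changes the slope of $\bar n$ by an amount of order $\rho$. If the network undoes this within a time $\tau$, the variance is of order $\rho^2\tau^3$. The available units can shape the response like a polynomial of degree about $L$, since the coefficients, which are population sizes, grow roughly exponentially with the degree.

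We use *two constructions*. The first consists of feedforward chains whose output populations are sized according to the coefficients of a Laguerre polynomial. Inhibition supplies the alternating signs. The response is $e^{-s}$ times a polynomial in $s$, and it resolves times $\tau\sim1/L$.

In the second, the two ends of each chain also receive input from one small noisy circuit. Through the nonlinearity, the time correlation of that circuit multiplies the response of the chain. We design circuits whose correlations decay arbitrarily fast, although every unit updates at rate one. The response can then be a polynomial in $1-e^{-s}\in[0,1]$, and near the end of an interval a polynomial of degree $d$ resolves $1/d^2$.

In this *letter* we have shown that hubs can be hidden, but only by logarithmic factors. The closest earlier bounds that we know concern linear systems. Acemoglu et al. [4] bound aggregate volatility from below by $\sqrt\Delta$, with weighted degrees, in static linear networks with nonnegative weights. Case 1 is the dynamic counterpart of their bound. Masuda et al. [5] relate collective fluctuations to connectivity for diffusive coupling. Neither setting allows the cancellation studied here. Limits on noise suppression in nonlinear networks [6] concern individual chemical species, rather than out-degrees and population averages.

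Our proofs borrow the commutator counting used for spin systems [7], Laguerre filters [8], and the idea of altering a nonlinear element by an auxiliary signal [9]. Three limitations should be noted. The constants are not optimized. The optimal networks are engineered, and we make no claim about typical ones. Finally, case 3 determines the exponent 6, but we have not determined whether the factor $(\log L)^6$ is needed.

## Supplemental Material

Constants, including those in $O(\cdot)$, depend only on $K$ and on $\kappa$ or $\phi$. The Laguerre polynomials are $\mathcal L_l^{(\alpha)}(x)=\sum_i\binom{l+\alpha}{l-i}(-x)^i/i!$, with $\mathcal L_l=\mathcal L_l^{(0)}$. The standard facts that we use about orthogonal polynomials are in Ref. [10].

### Lower bounds

*Proof of Theorem 1.* The generator is $Q=\sum_iQ_i$, where $Q_ig=(f_i-n_i)\partial_ig$. Let $\pi_t$ be the law of $\mathbf n(t)$. The process $u\mapsto(e^{(t-u)Q}\bar n)(\mathbf n(u))$ is a martingale ending at $\bar n(t)$. It jumps by $\pm\partial_je^{(t-u)Q}\bar n$ when unit $j$ flips, which happens at rate at least $\kappa$. Its quadratic variation and Jensen's inequality give

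$$\operatorname{Var}\bar n(t)\ge\kappa\int_0^t\|R(s)\|_2^2\,ds,\qquad R_j(s)=\pi_{t-s}\big(\partial_je^{sQ}\bar n\big)=\pi_t\big(e^{-sQ}\partial_je^{sQ}\bar n\big). \tag{2}$$

The last expression is entire in $s$. Put $G(s)=e^sR(s)$. Then $G_j'(0)=N^{-1}\sum_i\pi_t(\partial_jf_i)$, so eqn. 1 gives $\|G'(0)\|_2\ge\kappa\sqrt\Delta$.

Suppose that a function depends on $r$ coordinates. At most $r$ of the operators $Q_i$, and at most $r$ of the $\partial_j$, do not annihilate it. Each at most doubles its supremum norm and adds at most $K$ coordinates. Hence, for $a+b=k$,

$$\sum_j\|Q^a\partial_jQ^b\bar n\|_\infty\le2^{k+1}\prod_{l=0}^k(1+lK)\le2^{k+1}K^k(k+1)!\,.$$

The $k$th Taylor coefficient of $R$ therefore has $\ell^1$ norm at most $2(k+1)(4K)^k$. It follows that $\|G(z)\|_2\le10$ for complex $|z|\le1/(8K)$.

Let $g$ be the component of $G$ along the unit vector $G'(0)/\|G'(0)\|_2$. Let $P$ be its Taylor polynomial of degree $d\ge1$, and put $\tau=1/(16K)$. Cauchy's estimate gives $|g-P|\le10\cdot2^{-d}$ on $[0,\tau]$. Expanding $P$ in Legendre polynomials on this interval and using Cauchy–Schwarz,

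$$P'(0)^2\le\tau^{-3}\sum_{l\le d}(2l+1)l^2(l+1)^2\int_0^\tau P^2\le\frac{(d+1)^6}{3\tau^3}\int_0^\tau P^2.$$

Therefore

$$\|g\|_{L^2[0,\tau]}\ge\frac{\kappa\sqrt{3\tau^3\Delta}}{(d+1)^3}-10\sqrt\tau\,2^{-d}.$$

Take $d=\lceil A\log(2+1/\Delta)\rceil$, with $A$ so large that the second term is at most half the first, and apply eqn. 2. ∎

Theorem 1 gives the lower bounds in cases 3 and 4 of Theorem 2.

*Lower bound in case 1.* Start two copies that differ only at $j$, and use the same update times and uniform variables. They remain ordered. Suppose that during $[0,s]$ unit $j$ is not updated and a target $i$ of $j$ is. Then the two values of $f_i$ at the last update of $i$ differ by at least $\kappa$. Hence $R_j(s)\ge\kappa e^{-s}(1-e^{-s})D_j/N$, and eqn. 2 gives $\operatorname{Var}_\pi\bar n\ge c\Delta$. ∎

*Lower bound in case 2.* Let $w$ be the slope of $\phi$, so that $K|w|<1$. Now $G(s)=N^{-1}\mathbf 1^Te^{sw\mathbf J}$. With $g$ and $P$ as above, $|g^{(k)}(0)|\le1$ for all $k$, and $g'(0)=|w|\sqrt\Delta$.

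Use the norm of $L^2(e^{-4s}ds)$ on $[0,\infty)$. The function $s^k/k!$ has norm at most $2^{-k-1}$, so $\|g-P\|\le2^{-d}$. The orthonormal polynomials $2\mathcal L_l(4s)$ have derivative $-8l$ at zero, so $P'(0)^2\le64d^3\|P\|^2$. Thus

$$\|g\|\ge\frac{|w|\sqrt\Delta}{8d^{3/2}}-2^{-d}.$$

Letting $t\to\infty$ in eqn. 2 gives $\operatorname{Var}_\pi\bar n\ge\kappa\|g\|^2$. Choosing $d$ as before yields $\operatorname{Var}_\pi\bar n\ge c\Delta/\log^3(2+1/\Delta)$. ∎

### Circuits and chains

A *clique* consists of $K+1$ units, each receiving input from the others. It is reversible, with weight $\prod_{l<r}\phi(l)/(1-\phi(l))$ for a state with $r$ active units. The autocovariance of one of its units is therefore a finite sum

$$\sum_lc_le^{-\lambda_l|t|},\qquad c_l>0,\quad\lambda_l>0,\quad 2\sum_lc_l\lambda_l\le1, \tag{3}$$

with distinct $\lambda_l$. The inequality holds because $2\sum_l c_l\lambda_l$ is the mean flip rate. In all constructions the hub $n_*$ is a unit of a clique.

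*Upper bound in case 1.* Let $\lceil\rho N\rceil$ units each receive input from the hub and from $K-1$ units of a separate clique of their own. Fill the network with further cliques, and attach the at most $K$ leftover units to one of these. The targets contribute at most $\rho+o(1)$ to $\bar n$, and the rest has variance $O(1/N)$. Hence $V(\rho)\le\rho^2/4$. ∎

From now on $\phi$ is decreasing. The function $F(x)=\operatorname E\phi(\mathrm{Bin}(K,x))$ is then decreasing and has a unique fixed point $m$. Write $\tilde n=n-m$ and expand

$$\phi(n_1+\dots+n_K)=m+\sum_{\emptyset\ne S\subseteq\{1,\dots,K\}}w_{|S|}\prod_{l\in S}\tilde n_l. \tag{4}$$

The coefficient $w=w_1$ is an average increment of $\phi$, so $-1<w<0$. Let $p$ be the largest index with $w_p\neq0$. Then $p=1$ exactly when $\phi$ is affine.

A *circuit* is a finite network with all in-degrees $K$, in its steady state. Its wiring may be random, with finitely many possible values, and expectations include this randomness. A new unit $i$ that takes its inputs from a circuit does not affect that circuit. Given the circuit's wiring and path, the new unit has mean

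$$\int_0^\infty e^{-s}f_i(\mathbf n(t-s))\,ds. \tag{5}$$

A *source* is a circuit with a marked unit of mean exactly $m$. Sources exist. Indeed, if a clique unit has mean $x$, then a unit fed by $K$ independent cliques has mean $F(x)$. Since $m$ lies between $x$ and $F(x)$, a random choice between the two units is a source.

Whenever we specify fewer than $K$ inputs of a unit, its other inputs are fresh independent sources. By eqn. 4, averaging over them deletes all terms that contain them. A *relay* of $a$ is a new unit $a'$ whose only specified input is $a$. Given the older units, $\tilde a'(t)$ has mean $w\int_0^\infty e^{-s}\tilde a(t-s)\,ds$.

A *channel* is a collection of units that receives input from the hub and sends none back. It has an output unit $o$, with no targets, such that

$$\operatorname E[n_o(t)\mid n_*]=\text{const}+\int_0^\infty e^{-s}\chi(s)\,n_*(t-s)\,ds.$$

Here the conditioning is on the whole path of the hub. We call $\chi$ the *kernel*. A chain of $n+1$ relays has kernel $w|w|^n(-s)^n/n!$.

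**Lemma 1.** Take finitely many channels with kernels $\chi_i$ and weights $\alpha_i\ge0$, with $\sum_i\alpha_i\le1/2$. Suppose that one is a single relay of weight $\rho$, and that no other output is a direct target of the hub. Put $\chi=\sum_i\alpha_i\chi_i$. Let $\Psi$ be smooth, with $\Psi(0)=0$ and with $\Psi,\Psi'$ decaying exponentially. Then there are deterministic networks with $\Delta\ge\rho^2$, and with out-degrees as in Theorem 2, for which

$$\limsup_{N\to\infty}\sqrt{\operatorname{Var}_\pi\bar n}\le\|\Psi\|_{L^2(0,\infty)}+\|e^{-s}\chi-\Psi'\|_{L^1(0,\infty)}.$$

*Proof.* Take $M=\lfloor\sqrt N\rfloor$ copies of each channel, sharing only the hub. Assign wirings to the copies in proportions that converge to their probabilities. In each copy of channel $i$, replace the output by $\lceil\alpha_iN/M\rceil$ units with the same inputs. Fill up with cliques as in case 1. The hub then has at least $\rho N$ and at most $\rho N+O(\sqrt N)$ targets, and all other out-degrees are $O(\sqrt N)$.

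By eqn. 1, each update ignores its inputs with probability at least $2\kappa$. A stationary copy is therefore a function of its own noise and of the hub's path. Given that path, the copies are independent and have size $O(\sqrt N)$, so the conditional variance of $\bar n$ tends to zero. The copies contain only $O(\sqrt N)$ units other than outputs. Hence, uniformly,

$$\operatorname E[\bar n(0)\mid n_*]=\text{const}+\int_0^\infty e^{-s}\chi(s)n_*(-s)\,ds+o(1).$$

Replacing $e^{-s}\chi$ by $\Psi'$ changes the standard deviation by at most the $L^1$ term. By eqn. 3, the spectral density of the hub at frequency $\nu$ is at most $\nu^{-2}$. Since $\Psi(0)=0$, Plancherel's theorem bounds the variance of $\int_0^\infty\Psi'(s)n_*(-s)\,ds$ by $\|\Psi\|_2^2$. ∎

*Upper bound in case 2.* Put

$$q(s)=\mathcal L_d^{(3)}(2s)\Big/\binom{d+3}3=\sum_nq_n(-s)^n,\qquad \Psi(s)=\rho w\,se^{-s}q(s).$$

Then $q_0=1$ and $0\le n!\,q_n\le2^{d+3+n}$. We have $\mathcal L_d^{(3)}=\sum_{l\le d}\mathcal L_l^{(2)}$. The summands are orthogonal for the weight $x^2e^{-x}$, with squared norms $(l+1)(l+2)$. Therefore

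$$\|\Psi\|_2^2=\frac{\rho^2w^2}{4\binom{d+3}3}.$$

Moreover, $e^s\Psi'=\rho w\sum_{n\le d+1}\gamma_n(-s)^n$, where $\gamma_n=(n+1)q_n+q_{n-1}\ge0$ and $\gamma_0=1$. Give the chain of $n+1$ relays the weight $\rho\gamma_nn!|w|^{-n}$. This realizes $e^s\Psi'$ exactly, with total weight $\rho e^{O(d)}$. Lemma 1 applies with $d=\lfloor cL\rfloor$ for small $c$. ∎

### Circuits with fast correlations

Now let $p\ge2$. A *pair* is a circuit with marked units $a,b$. Its correlation is $\Gamma(t)=\operatorname E[\tilde a(0)\tilde b(t)]$. It is *centered* if $\operatorname E\tilde a=\operatorname E\tilde b=0$.

**Lemma 2.** There are $\lambda,A>0$ with the following property, where $h=(p-1)\lambda$. For every integer $k\ge0$ and every $|\eta|\le e^{-A(k+1)}$, some centered pair has $\Gamma(t)=\eta e^{-(\lambda+hk)t}$ for all $t\ge0$.

*Proof.* Define

$$\mathcal F\Gamma(t)=\int_0^\infty e^{-s}\Gamma(t+s)\,ds,\qquad \mathcal B\Gamma(t)=\int_0^\infty e^{-s}\Gamma(t-s)\,ds.$$

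These operators commute and satisfy $2\mathcal F\mathcal B=\mathcal F+\mathcal B$. Equivalently,

$$(1-2\mathcal F)\mathcal B=-\mathcal F. \tag{6}$$

Replacing $a$ by a relay of $a$ turns $\Gamma$ into $w\mathcal F\Gamma$. Doing so for $b$ gives $w\mathcal B\Gamma$.

For $x\ge0$, let the operation $T_x$ keep $a$ with probability $\theta_x=|w|/(1+x+|w|)$, and replace it by a relay otherwise. It acts on $\Gamma$ as $\theta_x(1-(1+x)\mathcal F)$. On $t\ge0$ it therefore multiplies a term $e^{-yt}$ by

$$\theta_x\,\frac{y-x}{1+y}. \tag{7}$$

It preserves centering, and $T_0$ makes $\operatorname E\tilde a=0$.

*The first rate.* Let $a=b$ be a clique unit, so that $\Gamma$ is a constant plus the sum in eqn. 3. Center $b$ by the analogue of $T_0$, which applies $\theta_0(1-\mathcal B)$, and then apply $T_1$. By eqn. 6, the result is a nonzero multiple of $(1-\mathcal F)\Gamma$. Now apply $T_0$, and $T_{\lambda_l}$ for all $l\ge2$. This leaves a centered pair whose correlation on $t\ge0$ is a nonzero multiple of $e^{-\lambda t}$, where $\lambda=\lambda_1$.

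*Changing the amplitude.* Suppose that a centered pair has correlation $\eta e^{-xt}$ on $t\ge0$. A relay of $a$ changes $\eta$ to $w\eta/(1+x)$, which has the opposite sign. Replacing $a$ by a fresh source with some probability shrinks the amplitude. Thus every amplitude of modulus at most $|w\eta|/(1+x)$ is available.

*Adding rates.* Take $p$ independent centered pairs $(a_l,b_l)$, with correlations $\Gamma_l(t)=\eta_le^{-x_lt}$ on $t\ge0$ and rates $x_l\ge\lambda$. Add a unit $a$ with inputs $a_1,\dots,a_p$, and a unit $b$ with inputs $b_1,\dots,b_p$. By eqns. 4 and 5, the new pair is centered and has correlation $\mathcal F\mathcal BH$, where

$$H=\sum_{\emptyset\ne S\subseteq\{1,\dots,p\}}w_{|S|}^2\prod_{l\in S}\Gamma_l.$$

By eqn. 6, the operation $T_1$ turns this into $-\theta_1\mathcal F^2H$. On $t\ge0$, that is a combination of exponentials with rates $x_S=\sum_{l\in S}x_l$. Apply $T_{x_S}$ for every nonempty proper subset $S$. Only the rate $x=\sum_lx_l$ survives. Since $x-x_S\ge\lambda$, eqn. 7 shows that its amplitude has modulus at least $c(1+x)^{-O(1)}\prod_l|\eta_l|$.

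*Induction.* Put $u_k=1+(p-1)k$, so that the required rate is $\lambda u_k$. For $k\ge1$, split $k-1=k_1+\dots+k_p$ as evenly as possible. Then $\sum_lu_{k_l}=u_k$ and $u_{k_l}\le3u_k/4$. The preceding steps provide all amplitudes of modulus at most $e^{-\ell_k}$ at rate $\lambda u_k$, where

$$\ell_k\le\sum_l\ell_{k_l}+B\log u_k$$

for a constant $B$. Since $\sum_l\sqrt{u_{k_l}}\ge\sqrt{4u_k/3}$, induction gives $\ell_k\le A_1u_k-A_2\sqrt{u_k}$. Here we may take $A_2=B/(\sqrt{4/3}-1)$ and $A_1=A_2+\ell_0$. ∎

**Lemma 3.** There is $\beta\in(0,1/2]$ with the following property. Call a finite sum

$$\omega(\tau)=1+\sum_{k\ge1}\epsilon_ke^{-hk\tau}$$

*admissible* if $0\le\epsilon_k\le\beta^k$ for all $k$. For every admissible $\omega$ and every $n\ge0$, there is a channel whose output is not a direct target of the hub and whose kernel is

$$\chi(s)=\frac{|w|^{n+2}}{n!}\int_0^s(-\tau)^n\omega(\tau)\,d\tau. \tag{8}$$

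*Proof.* Take $p-1$ independent centered pairs $(a_l,b_l)$ and a chain of $n+2$ units. The first unit receives the hub and all the $a_l$. The next $n$ units are relays. The last receives its predecessor and all the $b_l$.

Given the pairs, the gains of the first and last units are affine in their chain inputs. Their slopes are

$$X(t)=\sum_{S}w_{|S|+1}\prod_{l\in S}\tilde a_l(t),\qquad Y(t)=\sum_Sw_{|S|+1}\prod_{l\in S}\tilde b_l(t),$$

where $S$ ranges over all subsets of $\{1,\dots,p-1\}$. Apply eqn. 5 along the chain and average over the pairs, which are independent of the hub. The terms without the hub contribute a constant, and the kernel is

$$w^n\int_0^s\frac{\tau^n}{n!}\operatorname E[X(0)Y(\tau)]\,d\tau,\qquad \operatorname E[X(0)Y(\tau)]=\sum_Sw_{|S|+1}^2\prod_{l\in S}\Gamma_l(\tau).$$

Use Lemma 2 with the rates $\lambda+h(k-1),\lambda,\dots,\lambda$, whose sum is $hk$. Choose the signs of the $p-1$ amplitudes uniformly at random, subject to their product being positive. Only the empty set and the full set survive this average. We obtain $w^2(1+\epsilon e^{-hk\tau})$ for any $0\le\epsilon\le(2\beta)^k$, if $\beta$ is small enough.

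Finally, choose $k$ with probability $2^{-k}$ among the finitely many indices that occur in $\omega$, and take $\epsilon=2^k\epsilon_k$. With the remaining probability take $\epsilon=0$. ∎

Admissible functions lie between 1 and 2. Averages of admissible functions with a common finite set of rates are admissible.

### The nonlinear filter

Let $d\ge2$, and define a polynomial $q$ by

$$q(x)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^4=\prod_{l=1}^{d-1}\Big(1-\frac{x}{\sin^2(l\pi/d)}\Big)^2,\qquad x=\sin^2\theta.$$

As a polynomial in $-x$, it has nonnegative coefficients. Their sum is $q(-1)\le(1+\sqrt2)^{4d}$. On $[0,1]$ we have $0\le q\le\min\{1,(d^2x)^{-2}\}$.

Now put $x=1-e^{-s}$ and $\Psi(s)=\rho w\,x(1-x)q(x)$. Then

$$\|\Psi\|_2^2=\rho^2w^2\int_0^1x^2(1-x)q(x)^2\,dx\le\frac{4\rho^2w^2}{3d^6}. \tag{9}$$

We have $e^s\Psi'(s)=\rho wP(x)$, where $P=(x(1-x)q)'$. The polynomial $P$ has $P(0)=1$ and nonnegative coefficients in $-x$. The polynomial $g=-(1-x)P'(x)$ also has nonnegative coefficients in $-x$. Hence

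$$e^s\Psi'(s)=\rho w+\rho|w|\int_0^sg(\tau)\,d\tau,\qquad g(\tau)=\sum_{l<2d}g_l\,(e^{-\tau}-1)^l, \tag{10}$$

with $g_l\ge0$ and $\sum_lg_l\le e^{O(d)}$. A single relay of weight $\rho$ supplies the term $\rho w$. It remains to build $g$.

For $0\le y\le h$, put $z=y/(1+y)$ and $\vartheta=h/(1+h)$. Truncate the Laguerre series $e^{-y\tau}=(1-z)\sum_lz^l\mathcal L_l(\tau)$ to $l<M$. Since $|\mathcal L_l(\tau)|\le e^{\tau/2}$ for $\tau\ge0$, this gives a polynomial $\Pi_y(\tau)=\sum_{i<M}b_i(-\tau)^i$ with

$$0\le b_i\le\frac{y^i}{i!},\qquad |e^{-y\tau}-\Pi_y(\tau)|\le\vartheta^Me^{\tau/2}. \tag{11}$$

The bound on $b_i$ holds because every term of the series contributes nonnegatively to the Taylor coefficient $y^i/i!$.

**Lemma 4.** There is a finite sum $\hat g=\sum_n\gamma_n(-\tau)^n\omega_n(\tau)$, with $\gamma_n\ge0$ and $\omega_n$ admissible, such that

$$\int_0^\infty e^{-\tau}|g-\hat g|\,d\tau\le d^{-3},\qquad \sum_n\gamma_n\,n!\,|w|^{-n}\le e^{O(d\log d)}.$$

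*Proof.* We have $(e^{-\tau}-1)^l=(-\tau)^l\operatorname Ee^{-r\tau}$, where $r\le2d$ is a sum of $l$ independent uniform variables on $[0,1]$. Put $n_0=\lceil2d\log(1/\beta)/h\rceil$. Taylor's formula in $r$ gives

$$e^{-r\tau}=\sum_{j\le n_0}\frac{r^j(-\tau)^j}{j!}+\frac{(-\tau)^{n_0+1}}{n_0!}\int_0^r(r-u)^{n_0}e^{-u\tau}\,du.$$

Write $u=y+hk$ with $0\le y<h$. The integral becomes

$$\int_0^{\min(h,r)}(r-y)^{n_0}e^{-y\tau}\omega_{r,y}(\tau)\,dy,\qquad \omega_{r,y}(\tau)=\sum_{k\ge0}\Big(1-\frac{hk}{r-y}\Big)_+^{n_0}e^{-hk\tau}.$$

The $k$th coefficient is at most $e^{-n_0hk/(2d)}\le\beta^k$, and it vanishes for $k>2d/h$. Thus $\omega_{r,y}$ is admissible.

It follows that $g$ is a nonnegative mixture of functions $(-\tau)^je^{-y\tau}\omega(\tau)$, with $j=O(d)$, $0\le y\le h$ and $\omega$ admissible. The total mass of the mixture is at most $e^{2d}\sum_lg_l\le e^{O(d)}$.

Replace each $e^{-y\tau}$ by $\Pi_y$ and collect equal powers of $-\tau$. This defines $\hat g$. By eqn. 11, the error integral is at most

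$$e^{O(d)}\,\vartheta^M\max_j2^{j+2}j!.$$

This is below $d^{-3}$ for some $M=O(d\log d)$. Since $(i+j)!\le2^{i+j}\,i!\,j!$, the second sum in the lemma is at most

$$e^{O(d)}\max_j\ j!\sum_{i<M}h^i(2/|w|)^{i+j}\le e^{O(d\log d)}.\qquad∎$$

*Upper bound in case 3.* Take a single relay with weight $\rho$. For each $n$, take the channel of eqn. 8 with modulation $\omega_n$ and weight $\rho\gamma_nn!|w|^{-n-1}$. The total kernel is $\chi(s)=\rho w+\rho|w|\int_0^s\hat g$. By eqn. 10 and Lemma 4,

$$\|e^{-s}\chi-\Psi'\|_1\le\rho|w|d^{-3}.$$

The total weight is $\rho e^{O(d\log d)}$. It is at most $1/2$ for $d=\lfloor cL/\log L\rfloor$ with small $c$. Lemma 1 and eqn. 9 give $V(\rho)\le5\rho^2w^2d^{-6}$. ∎

*Upper bound in case 4.* Append one more unit to a channel of Lemma 3, with the former output as its specified input. Give that former output either sign $\sigma=\pm1$, and give all other units $\sigma=+1$. The slope of the new link is either $w<0$ or a positive constant $w'$. The kernel is integrated once more and multiplied by this slope. Lemma 1 holds unchanged for these channels.

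We can therefore add $\pm(-s)^n\omega(s)$ to $\chi''$, with either sign, at weight $O(n!|w|^{-n})$. This changes neither $\chi(0)$ nor $\chi'(0)$. A single relay supplies $\chi(0)=\rho w$. A chain of two relays, with weight $\rho g(0)/|w|$, supplies $\chi'(0)=\rho|w|g(0)\ge0$.

By eqn. 10, it remains to approximate $\chi''=\rho|w|g'$. Here

$$g'(\tau)=\sum_{r=1}^{2d-1}a_re^{-r\tau},\qquad \sum_r|a_r|\le e^{O(d)}.$$

Write each $r$ as $y+hk$ with $0\le y<h$. For $k\ge1$,

$$e^{-hk\tau}=\beta^{-k}\big[(1+\beta^ke^{-hk\tau})-1\big]$$

is a difference of admissible functions, multiplied by at most $e^{O(d)}$. Replace $e^{-y\tau}$ by $\Pi_y$. By eqn. 11, the error in $g'$ has $L^1(e^{-\tau}d\tau)$ norm at most $e^{O(d)}\vartheta^M$. This is below $d^{-3}$ for some $M=O(d)$. Integrating from zero does not increase that norm, so again $\|e^{-s}\chi-\Psi'\|_1\le\rho|w|d^{-3}$.

Since $i!\,b_i\le h^i$, the total weight is now $\rho e^{O(d)}$. We may take $d=\lfloor cL\rfloor$, and Lemma 1 with eqn. 9 gives $V(\rho)=O(\rho^2/L^6)$. This completes the proof of Theorem 2. ∎
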